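\documentclass[english]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\setlist[enumerate]{label=(\alph*)}
\numberwithin{equation}{section}
\newcommand\R{\mathbb R}
\newcommand\N{\mathbb N}
\newcommand\TT{\mathcal T}
\newcommand\KK{\mathcal K}
\newcommand\DD{\mathcal D}
\newcommand\norm[1]{\Vert#1\Vert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\spa}{span}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Approximate stationarity in disjunctive optimization: a sharp singular value criterion, its uniform version, and consequences for MPCCs}
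\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An approximately stationary sequence of an optimization problem with disjunctive constraints may converge to a nonstationary point. K\"aming and Mehlitz ruled this out for orthodisjunctive constraints when the signed gradients selected by the sequence are positively linearly independent. We remove both assumptions. For every disjunctive problem and every such sequence, the stationarity residual of the limit is at most the lower limit of the multiplier norm times a rank defect, which is governed by certain singular values of the constraint Jacobian. For each constraint system, primal sequence, and bound on the multipliers, this product gives the exact worst-case residual with respect to the normal cone selected by the sequence. We obtain a single-sequence qualification condition for Mordukhovich- and strong stationarity which allows for unbounded multipliers and varying ranks. It holds for all sequences, with their selected normal cones, if and only if the error bound moduli of the constraint system stay bounded under right-hand side perturbations, and we compute the upper limit of these moduli. For complementarity constraints, weak and Clarke-stationarity are covered as well.
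\end{abstract}

\noindent\textbf{MSC:} 49J53, 90C30, 90C33, 90C46

\section{Introduction}\label{sec:intro}

This paper studies limits of approximately stationary sequences of the disjunctive problem
\begin{equation}\label{eq:DP}\tag{DP}
	\min_x\quad f(x)\quad\text{s.t.}\quad F(x)\in\Gamma\coloneqq\bigcup_{j=1}^t\Gamma_j.
\end{equation}
Here, $f\colon\R^n\to\R$ and $F\colon\R^n\to\R^\ell$ are continuously differentiable, and each $\Gamma_j$ is a convex polyhedral set. The model goes back to \cite{FKO}. If all $\Gamma_j$ are products of intervals, it is called orthodisjunctive, see \cite{BCH}. Mathematical problems with complementarity constraints (MPCCs) are the best-known example.

Every local minimizer of \eqref{eq:DP} is the limit of an approximately Mordukhovich-stationary (M-stationary) sequence, see \cite{M20}, and augmented Lagrangian methods generate such sequences, see \cite{JKMW}. Their multipliers may be unbounded, so the limit need not be stationary. The usual remedy is a constraint qualification which controls all sequences at once. For nonlinear programs, examples are the relaxed constant positive linear dependence condition (RCPLD) from \cite{AHSSa}, the constant rank of the subspace component condition (CRSC) from \cite{AHSSb}, and the cone-continuity property from \cite{AMRS}. Versions for complementarity or disjunctive constraints can be found in \cite{XY}, \cite{Ramos}, and \cite{M20}, respectively. The last one is called AM-regularity.

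A second approach, started in \cite{KFZ}, inspects one sequence only. For orthodisjunctive problems, K\"aming and Mehlitz \cite[Theorem~4.5]{KM} proved that the limit is M-stationary if the sequence satisfies a subset Mangasarian--Fromovitz condition (ODP-subMFC). It is strongly stationary (S-stationary) if, in addition, the multipliers are regular normals at the limit. A directional variant is the subject of \cite{KM2}. Condition ODP-subMFC forces the multipliers to be bounded, and it may fail for every sequence at an S-stationary point. Demanding it for all sequences leads back to the generalized Mangasarian--Fromovitz constraint qualification (GMFCQ). These three facts are recorded in \cite[Remark~4.6, Example~4.8, Remark~4.12]{KM}.

We replace this theorem by an estimate which holds for all disjunctive problems without a qualification condition. If $x^k\to\bar x$ is approximately stationary and its multipliers $\lambda^k$ lie in the limiting normal cone $\Lambda(\Theta)$ to a polyhedral cone $\Theta$ at the origin, then Theorem~\ref{thm:estimate} gives
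\[
	\dist\bigl(-\nabla f(\bar x),F'(\bar x)^\top\Lambda(\Theta)\bigr)
	\leq\liminf_{k\to\infty}\norm{\lambda^k}\,\varrho_\Theta(x^k).
\]
The rank defect $\varrho_\Theta(x)$ measures how far $F'(x)^\top$ is from keeping its rank on finitely many subspaces which carry a violation of GMFCQ. Under ODP-subMFC, a suitable $\Theta$ has no such subspaces. Theorem~\ref{thm:exact} shows that $\varrho_\Theta$ describes the worst case exactly, for every $F$ and every sequence $x^k\to\bar x$. The resulting qualification condition yields M- and S-stationarity in Theorem~\ref{thm:main}. Theorem~\ref{thm:uniform} characterizes when it holds for all sequences. In place of GMFCQ, we find a rank condition which is equivalent to boundedness of the error bound moduli of the perturbed constraint systems.

Several ingredients have predecessors. Subtracting kernel elements from multipliers is the Carath\'eodory argument of \cite{AHSSa}. The reduction to one subspace in Proposition~\ref{prop:convex} is the idea behind CRSC, and the constant rank case of Corollary~\ref{cor:ODP} is essentially the argument of \cite{AHSSb}. Passing to tangent cones in order to enlarge the lineality space is used in \cite{G19}. The link between bounded multipliers and uniform error bounds is studied in \cite{GM}, and RCPLD serves as a sufficient condition for such bounds in \cite{MM}. Our contributions are the estimate for varying ranks and nonconvex multiplier sets, its exactness, and the equivalences and the formula in Theorem~\ref{thm:uniform}.

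Section~\ref{sec:prelim} provides a covering of limiting normal cones to polyhedral sets. Section~\ref{sec:limits} contains the estimate and its converse. The qualification condition and its uniform version are treated in Section~\ref{sec:QC}, and MPCCs in Section~\ref{sec:MPCC}. Section~\ref{sec:final} comments on the scope of the results.

\section{Notation and preliminaries}\label{sec:prelim}

\subsection{Basic notation}

We write $[n]\coloneqq\{1,\dots,n\}$, use Euclidean norms and the induced matrix norms, and denote the coordinate vectors by $e_i$. The relative interior, linear hull, and polar cone of a set $C$ are $\ri C$, $\spa C$, and $C^\circ$. For a closed set $\Omega$ and $y\in\Omega$, $T_\Omega(y)$, $\widehat N_\Omega(y)=T_\Omega(y)^\circ$, and $N_\Omega(y)$ are the tangent, regular normal, and limiting normal cone, see \cite{RW}. Normal cones at points outside $\Omega$ are empty.

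\subsection{Normals to polyhedral sets}

A polyhedral set (cone) is a nonempty union of finitely many convex polyhedral sets (cones). A polyhedral set $\Omega$ has finitely many tangent cones, these are polyhedral cones, and $\Omega$ coincides with $y+T_\Omega(y)$ near each $y\in\Omega$. For a polyhedral cone $\Theta$, we set
\[
	\TT(\Theta)\coloneqq\{T_\Theta(w)\mid w\in\Theta\},\qquad
	\Lambda(\Theta)\coloneqq N_\Theta(0)=\bigcup_{S\in\TT(\Theta)}S^\circ.
\]
If $\Theta=T_\Omega(y)$, then $N_\Omega(y)=\Lambda(\Theta)$ and
\begin{equation}\label{eq:local}
	T_\Omega(y+\tau w)=T_\Theta(w)\qquad
	\text{for $w\in\Theta$ and $\tau>0$ with $\tau\norm w$ small.}
\end{equation}
In particular, $S\in\TT(\Theta)$ implies $\TT(S)\subset\TT(\Theta)$ and $\Lambda(S)\subset\Lambda(\Theta)$. Normals to a cone at $w$ are orthogonal to $w$, so we also have
\begin{equation}\label{eq:orth}
	N_\Omega(y')\perp y'-y\qquad\text{for all $y'\in\Omega$ near $y$.}
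\end{equation}

\begin{definition}
The \emph{principal cones} of a polyhedral cone $\Theta$ are the members of the finite family
\[
	\KK(\Theta)\coloneqq\{S^\circ\mid S\in\TT(\Theta),\ \Lambda(S)\subset\spa S^\circ\}.
\]
For $K\in\KK(\Theta)$, we set $L_K\coloneqq\spa K$ and denote the orthogonal projector onto $L_K$ by $P_K$.
\end{definition}

Principal cones are convex polyhedral subsets of $\Lambda(\Theta)$, and $\KK(S)\subset\KK(\Theta)$ holds for $S\in\TT(\Theta)$. If $C$ is a convex polyhedral cone, then $\Lambda(C^\circ)=C$, and $\KK(C^\circ)$ consists of the faces of $C$. The next lemma shows that two properties of faces survive without convexity.

\begin{lemma}\label{lem:cover}
Let $\Theta$ be a polyhedral cone.
\begin{enumerate}
	\item Each $\mu\in\Lambda(\Theta)$ belongs to $\ri K$ for some $K\in\KK(\Theta)$.
	\item For $K\in\KK(\Theta)$ and $\eta\in K$, there is $K'\in\KK(\Theta)$ with $\eta\in\ri K'$ and $L_{K'}\subset L_K$.
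\end{enumerate}
\end{lemma}
\begin{proof}
(a) Among all $S\in\TT(\Theta)$ with $\mu\in S^\circ$, pick one whose lineality space $W\coloneqq\{v\mid S+\R v=S\}$ has maximal dimension. Clearly, $W\subset S\cap\mu^\perp$. Suppose that there is $v\in(S\cap\mu^\perp)\setminus W$, and set $S'\coloneqq T_S(v)\in\TT(\Theta)$. As $v$ maximizes $\langle\mu,\cdot\rangle$ over $S$, we have $\mu\in(S')^\circ$. Like $S$, the cone $S'$ is invariant under translations from $W$. It is also invariant under translations from $\R v$, being the union of the sets $C+\R v$ over the convex polyhedral pieces $C$ of $S$ which contain $v$. This contradicts maximality, so $S\cap\mu^\perp=W$.

Hence, $\langle\mu,\cdot\rangle$ is negative on the compact, possibly empty set of unit vectors in $S\cap W^\perp$. Due to $S=W+(S\cap W^\perp)$, all vectors of $W^\perp$ close to $\mu$ belong to $S^\circ$. Translation invariance gives $S^\circ\subset\Lambda(S)\subset W^\perp$. Thus, $K\coloneqq S^\circ$ spans $W^\perp$, is principal, and satisfies $\mu\in\ri K$.

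(b) Write $K=S^\circ$ with $S\in\TT(\Theta)$ and $\Lambda(S)\subset L_K$. Applying (a) to $S$, we find $K'\in\KK(S)\subset\KK(\Theta)$ with $\eta\in\ri K'$, and $K'\subset\Lambda(S)\subset L_K$.
\end{proof}

\section{Limits of approximately stationary sequences in disjunctive optimization}\label{sec:limits}

From now on, $\bar x$ is a feasible point of \eqref{eq:DP}, and we abbreviate
\[
	\bar y\coloneqq F(\bar x),\quad \bar T\coloneqq T_\Gamma(\bar y),\quad
	A(x)\coloneqq F'(x)^\top,\quad \bar A\coloneqq A(\bar x),\quad Z\coloneqq\ker\bar A.
\]
The following notions are taken from \cite[Section~3]{KM}.

\begin{definition}
The point $\bar x$ is \emph{M-stationary} if $-\nabla f(\bar x)\in\bar AN_\Gamma(\bar y)$, and \emph{S-stationary} if $-\nabla f(\bar x)\in\bar A\widehat N_\Gamma(\bar y)$. A sequence $\{(x^k,\lambda^k,\delta^k)\}_{k=1}^\infty$ is \emph{approximately M-stationary} if
\begin{equation}\label{eq:approx}
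	x^k\to\bar x,\qquad \nabla f(x^k)+A(x^k)\lambda^k\to0,
\end{equation}
$\delta^k\to0$, and $\lambda^k\in N_\Gamma(F(x^k)-\delta^k)$ for all $k$. It is \emph{strictly approximately S-stationary} if, moreover, $\lambda^k\in\widehat N_\Gamma(\bar y)$ for all $k$.
\end{definition}

We say that an approximately M-stationary sequence has \emph{type} $S$ if $T_\Gamma(F(x^k)-\delta^k)=S$ for all $k$. Each such sequence has a subsequence of some type $S\in\TT(\bar T)$, along which
\[
	\lambda^k\in N_\Gamma(F(x^k)-\delta^k)=\Lambda(S)\subset N_\Gamma(\bar y).
\]

Let $\Theta\subset\R^\ell$ be any polyhedral cone. We call $K\in\KK(\Theta)$ \emph{degenerate} if $Z\cap\ri K$ contains a nonzero vector, and we write $\DD(\Theta)$ for the family of degenerate cones. By Lemma~\ref{lem:cover}, $\DD(\bar T)=\emptyset$ is the same as $N_\Gamma(\bar y)\cap Z=\{0\}$, which is GMFCQ.

Fix $K\in\DD(\Theta)$ and set $r_K\coloneqq\dim\bar AL_K<\dim L_K$. The singular values of $A(x)|_{L_K}$ are the square roots of the $\dim L_K$ eigenvalues of the self-adjoint operator
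\[
	B_K(x)\coloneqq P_KA(x)^\top A(x)|_{L_K}.
\]
Let $s_K(x)$ be the $(r_K+1)$-th largest singular value. For $x$ near $\bar x$, the $r_K$ largest eigenvalues stay away from zero, while the others are small. Let $\Pi_K(x)$ be the orthogonal projector onto the subspace of $L_K$ spanned by the eigenvectors of the latter. Then $\Pi_K$ is continuous near $\bar x$, $\Pi_K(\bar x)$ projects onto $L_K\cap Z$, and
\begin{equation}\label{eq:svd}
	\norm{A(x)\Pi_K(x)}=s_K(x),\qquad
	A(x)\Pi_K(x)\eta\perp A(x)\bigl(\xi-\Pi_K(x)\xi\bigr),\quad\forall\eta,\xi\in L_K.
\end{equation}
Near $\bar x$, $s_K(x)=0$ holds if and only if $\dim A(x)L_K=r_K$.

\begin{definition}
For $x$ near $\bar x$ and with $\max\emptyset\coloneqq0$, we set
\begin{align*}
	s_\Theta(x)&\coloneqq\max\{s_K(x)\mid K\in\DD(\Theta)\},\\
	\varrho_\Theta(x)&\coloneqq\max\{\norm{A(x)\Pi_K(x)\eta}\mid K\in\DD(\Theta),\ \eta\in K\cap Z,\ \norm\eta=1\},
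\end{align*}
and call $\varrho_\Theta$ the \emph{rank defect}.
\end{definition}

For $S\in\TT(\Theta)$, we have $s_S\leq s_\Theta$ and $\varrho_S\leq\varrho_\Theta$. The rank defect gives exact constants, while $s_\Theta$ is easier to compute. The two are of the same order.

\begin{lemma}\label{lem:equiv}
There is $\gamma>0$ such that, for all $x$ near $\bar x$,
\[
	\gamma s_\Theta(x)\leq\varrho_\Theta(x)\leq s_\Theta(x)\leq\norm{F'(x)-F'(\bar x)}.
\]
\end{lemma}
\begin{proof}
Fix $K\in\DD(\Theta)$. The second inequality follows from \eqref{eq:svd}, and the third from the Courant--Fischer theorem with the test space $L_K\cap Z$. As $Z$ meets $\ri K$, the cone $K\cap Z$ has nonempty interior in $L_K\cap Z$. Thus, it contains a basis $\eta_1,\dots,\eta_p$ of this space consisting of unit vectors. For $x$ near $\bar x$, the vectors $\Pi_K(x)\eta_i$ form a basis of the range of $\Pi_K(x)$, and the coordinates of unit vectors in this basis are bounded uniformly in $x$. Hence, $s_K(x)\leq c\max_i\norm{A(x)\Pi_K(x)\eta_i}\leq c\varrho_\Theta(x)$ for a constant $c$.
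\end{proof}

The main step is to trade an arbitrary multiplier for one of controlled size, at a cost given by the rank defect.

\begin{lemma}\label{lem:reduction}
For each $\theta>1$, there are $c>0$ and a neighborhood $U$ of $\bar x$ such that, for all $x\in U$ and $\lambda\in\Lambda(\Theta)$, some $\mu\in\Lambda(\Theta)$ satisfies
\begin{equation}\label{eq:reduction}
	\norm{A(x)(\mu-\lambda)}\leq\theta\varrho_\Theta(x)\norm\lambda,\qquad
	\norm\mu\leq c\norm{A(x)\mu}.
\end{equation}
\end{lemma}
\begin{proof}
The set
\[
	R(x,\lambda)\coloneqq\bigl\{\mu\in\Lambda(\Theta)\bigm|
	\norm{A(x)(\mu-\lambda)}\leq\theta\varrho_\Theta(x)(\norm\lambda-\norm\mu)\bigr\}
\]
is closed and contains $\lambda$. Each of its elements satisfies the first inequality in \eqref{eq:reduction}. If the assertion fails, there are $x^k\to\bar x$, $\lambda^k\in\Lambda(\Theta)$, and elements $\mu^k$ of minimal norm in $R(x^k,\lambda^k)$ with $\norm{\mu^k}>k\norm{A(x^k)\mu^k}$.

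By Lemma~\ref{lem:cover}\,(a), we may pass to a subsequence such that $\mu^k\in\ri K$ for a fixed $K\in\KK(\Theta)$ and $\mu^k/\norm{\mu^k}\to\eta$. Then $\eta$ is a unit vector in $K\cap Z$. Lemma~\ref{lem:cover}\,(b) gives $K'\in\KK(\Theta)$ with $\eta\in\ri K'$ and $L_{K'}\subset L_K$. This cone is degenerate, and $\zeta^k\coloneqq\Pi_{K'}(x^k)\eta$ satisfies
\[
	\zeta^k\in L_K,\qquad\zeta^k\to\eta,\qquad\norm{A(x^k)\zeta^k}\leq\varrho_\Theta(x^k).
\]
Fix a large $k$ with $\langle\zeta^k,\mu^k\rangle/\norm{\mu^k}>1/\theta$. For small $\tau>0$, the vector $\mu'\coloneqq\mu^k-\tau\zeta^k$ lies in $K\subset\Lambda(\Theta)$ and satisfies $\norm{\mu'}\leq\norm{\mu^k}-\tau/\theta$. Therefore,
\begin{align*}
	\norm{A(x^k)(\mu'-\lambda^k)}
	&\leq\theta\varrho_\Theta(x^k)(\norm{\lambda^k}-\norm{\mu^k})+\tau\varrho_\Theta(x^k)\\
	&\leq\theta\varrho_\Theta(x^k)(\norm{\lambda^k}-\norm{\mu'}).
\end{align*}
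Thus, $\mu'\in R(x^k,\lambda^k)$, which contradicts the minimality of $\norm{\mu^k}$.
\end{proof}

We can now prove the central estimate.

\begin{theorem}\label{thm:estimate}
Let $\Theta\subset\R^\ell$ be a polyhedral cone, and let $\{(x^k,\lambda^k)\}_{k=1}^\infty$ satisfy \eqref{eq:approx} and $\lambda^k\in\Lambda(\Theta)$ for all large $k$. Then
\begin{equation}\label{eq:estimate}
	\dist\bigl(-\nabla f(\bar x),\bar A\Lambda(\Theta)\bigr)
	\leq\liminf_{k\to\infty}\norm{\lambda^k}\varrho_\Theta(x^k)
	\leq\liminf_{k\to\infty}\norm{\lambda^k}s_\Theta(x^k).
\end{equation}
\end{theorem}
\begin{proof}
The second inequality is due to Lemma~\ref{lem:equiv}. Let $a$ be the middle term. We may assume that $a$ is finite and, along a subsequence, a limit. Fix $\theta>1$, and let $\mu^k$ be associated with $(x^k,\lambda^k)$ by Lemma~\ref{lem:reduction}. The first inequality in \eqref{eq:reduction} and \eqref{eq:approx} give
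\[
	\limsup_{k\to\infty}\norm{\nabla f(x^k)+A(x^k)\mu^k}\leq\theta a.
\]
In particular, the vectors $A(x^k)\mu^k$ are bounded, and so are the $\mu^k$ by the second inequality in \eqref{eq:reduction}. Any accumulation point $\mu$ lies in the closed set $\Lambda(\Theta)$ and satisfies $\norm{\nabla f(\bar x)+\bar A\mu}\leq\theta a$. It remains to let $\theta\downarrow1$.
\end{proof}

The next theorem shows that the rank defect is the correct weight for every constraint mapping and every primal sequence.

\begin{theorem}\label{thm:exact}
Fix a polyhedral cone $\Theta\subset\R^\ell$, a sequence $x^k\to\bar x$, and numbers $M_k>0$. Call a pair $(S,f)$, consisting of $S\in\TT(\Theta)$ and a continuously differentiable function $f$, admissible if there are $\lambda^k\in\Lambda(S)$ with $\norm{\lambda^k}\leq M_k$ such that \eqref{eq:approx} holds along a subsequence. Then
\[
	\sup_{(S,f)\textup{ admissible}}\dist\bigl(-\nabla f(\bar x),\bar A\Lambda(S)\bigr)
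	=\limsup_{k\to\infty}M_k\varrho_\Theta(x^k),
\]
and the supremum does not change if only linear functions $f$ are allowed.
\end{theorem}
\begin{proof}
$[\leq]$: Apply Theorem~\ref{thm:estimate} to $S$ and use $\varrho_S\leq\varrho_\Theta$.

$[\geq]$: We may assume that the right-hand side is positive. Write $\varrho_k\coloneqq\varrho_\Theta(x^k)$ and pick $0<a<b<\limsup_kM_k\varrho_k$. Along a subsequence, we have $M_k\varrho_k>b$ and $\varrho_k=\norm{A(x^k)\Pi_K(x^k)\eta^k}$ for a fixed $K\in\DD(\Theta)$ and unit vectors $\eta^k\in K\cap Z$ converging to some $\bar\eta$. By Lemma~\ref{lem:equiv}, the matrices $A(x^k)\Pi_K(x^k)/\varrho_k$ are bounded. We may assume that they converge to some $E$, and then $\norm{E\bar\eta}=1$.

As $Z\cap\ri K$ is nonempty, it is dense in $K\cap Z$. Hence, it contains a unit vector $\eta$ with $\norm{E\eta}>a/b$. Set
\[
	\lambda^k\coloneqq\frac b{\varrho_k}\Pi_K(x^k)\eta,\qquad v\coloneqq bE\eta,\qquad f(x)\coloneqq-\langle v,x\rangle,
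\]
and write $K=S^\circ$ with $S\in\TT(\Theta)$ and $\Lambda(S)\subset L_K$. From $L_K\ni\Pi_K(x^k)\eta\to\eta\in\ri K$, we get $\lambda^k\in K\subset\Lambda(S)$ for large $k$. Moreover, $\norm{\lambda^k}\leq b/\varrho_k<M_k$ and $A(x^k)\lambda^k\to v$. Taking $\lambda^k\coloneqq0$ for the discarded indices, we see that $(S,f)$ is admissible.

For $\xi\in L_K$, \eqref{eq:svd} gives $A(x^k)\lambda^k\perp A(x^k)(\xi-\Pi_K(x^k)\xi)$. Since $\bar A\Pi_K(\bar x)=0$, taking the limit yields $v\perp\bar A\xi$. Consequently, $\dist(v,\bar A\Lambda(S))=\norm v>a$.
\end{proof}

For $\Theta=\bar T$, the sequences in Theorem~\ref{thm:exact} come from \eqref{eq:DP}. Indeed, if $S=T_{\bar T}(w)$, then \eqref{eq:local} shows that
\begin{equation}\label{eq:delta}
	\delta^k\coloneqq F(x^k)-\bar y-w/k
\end{equation}
turns a tail of the subsequence into an approximately M-stationary sequence of type $S$. Thus, $M_ks_{\bar T}(x^k)\to0$ is necessary and sufficient for all these sequences to yield a multiplier in their own normal cone $N_\Gamma(F(x^k)-\delta^k)$. For nonlinear programs, this is a multiplier which vanishes on the constraints that are inactive along the sequence. These are the constraints that ODP-subMFC ignores, too.

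Even for plain M-stationarity, no positive value of the bound \eqref{eq:estimate} is sufficient.

\begin{example}
For $a>0$, minimize $ax$ subject to $x^2\in\{0\}$, and take $\bar x=0$, $\Theta=\{0\}$, $x^k=1/k$, and $\lambda^k=-ak/2$. Then $\varrho_\Theta(x)=s_\Theta(x)=2|x|$, all three terms in \eqref{eq:estimate} equal $a$, and $\bar x$ is not M-stationary.
\end{example}

\section{A qualification condition for disjunctive optimization problems}\label{sec:QC}

\subsection{M- and S-stationarity from a single sequence}

Theorem~\ref{thm:estimate} leaves the choice of $\Theta$ free, and we keep this freedom in the definition.

\begin{definition}
Let $\{(x^k,\lambda^k,\delta^k)\}_{k=1}^\infty$ be approximately M-stationary, and let $\Theta$ be a polyhedral cone with $\lambda^k\in\Lambda(\Theta)$ for all large $k$. We call $\Theta$ an \emph{M-model} of the sequence if $\Lambda(\Theta)\subset N_\Gamma(\bar y)+Z$, and an \emph{S-model} if $\Lambda(\Theta)\subset\widehat N_\Gamma(\bar y)+Z$. The sequence satisfies the \emph{subset singular value condition (subSVC)} for $\Theta$ if
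\[
	\liminf_{k\to\infty}\norm{\lambda^k}s_\Theta(x^k)=0.
\]
\end{definition}

The cone $\bar T$ is always an M-model, and so is the type of a sequence. A strictly approximately S-stationary sequence has the S-model $\widehat N_\Gamma(\bar y)^\circ$.

\begin{theorem}\label{thm:main}
Let $\bar x$ be feasible for \eqref{eq:DP}.
\begin{enumerate}
	\item If an approximately M-stationary sequence satisfies subSVC for an M-model, then $\bar x$ is M-stationary.
	\item If it satisfies subSVC for an S-model, then $\bar x$ is S-stationary.
	\item If $\bar x$ is M-stationary (S-stationary), then some approximately M-stationary sequence satisfies subSVC for an M-model (S-model).
\end{enumerate}
\end{theorem}
\begin{proof}
The set $\bar A\Lambda(\Theta)$ is polyhedral and, thus, closed. Under subSVC, it contains $-\nabla f(\bar x)$ by Theorem~\ref{thm:estimate}. As $\bar AZ=\{0\}$, this gives (a) and (b). For (c), use the constant sequence $(\bar x,\lambda,0)$ with a stationarity multiplier $\lambda$ and the model $\bar T$ or $\widehat N_\Gamma(\bar y)^\circ$, and note that $s_\Theta(\bar x)=0$.
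\end{proof}

Once the multipliers are confined to a convex cone, a single singular value suffices.

\begin{proposition}\label{prop:convex}
Let $C\subset\R^\ell$ be a convex polyhedral cone, let $C_0$ be its smallest face containing $C\cap Z$, and set $L\coloneqq\spa C_0$ and $\Theta\coloneqq(C+L)^\circ$. Then $C\subset\Lambda(\Theta)\subset C+Z$. Moreover, $\DD(\Theta)=\emptyset$ if $C\cap Z=\{0\}$, and $\DD(\Theta)=\{L\}$ otherwise.
\end{proposition}
\begin{proof}
Pick $\eta\in\ri(C\cap Z)$. Then $\eta\in\ri C_0$, so $L=C_0-\R_+\eta$, and
\[
	\Lambda(\Theta)=C+L=C-\R_+\eta=T_C(\eta)
\]
has the lineality space $L$. This gives both inclusions, as well as $\Lambda(\Theta)\cap Z=(C\cap Z)-\R_+\eta\subset L$. The only face of $\Lambda(\Theta)$ whose relative interior meets $L$ is $L$ itself, and the claim follows.
\end{proof}

To compare with \cite{KM}, consider a sequence for which each $\sigma_i\coloneqq\sgn(\lambda_i^k)$ is independent of $k$. This holds along a subsequence. Define its \emph{sign cone}
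\[
	Q\coloneqq\Bigl\{\sum_{i=1}^\ell u_i\sigma_ie_i\Bigm|u\geq0\Bigr\}.
\]
Let $I_0$ be the largest, possibly empty subset of $\supp(\lambda^k)$ such that $\sum_{i\in I_0}u_i\sigma_i\nabla F_i(\bar x)=0$ for some $u_i>0$, $i\in I_0$. It exists because such sets are closed under unions, and it can be found by linear programming. Let $r$ be the rank of $(\nabla F_i(\bar x))_{i\in I_0}$, and let $s_0(x)$ be the $(r+1)$-th largest singular value of the matrix $(\nabla F_i(x))_{i\in I_0}$. We set $s_0\coloneqq0$ if $I_0=\emptyset$ or $r=n$.

\begin{corollary}\label{cor:ODP}
Let $\{(x^k,\lambda^k)\}_{k=1}^\infty$ satisfy \eqref{eq:approx} and have constant signs. If
\begin{equation}\label{eq:signtest}
	\liminf_{k\to\infty}\norm{\lambda^k}s_0(x^k)=0,
\end{equation}
then $-\nabla f(\bar x)\in\bar AQ$. In particular, if \eqref{eq:DP} is orthodisjunctive and the sequence is approximately M-stationary (strictly approximately S-stationary), then \eqref{eq:signtest} implies that $\bar x$ is M-stationary (S-stationary).
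\end{corollary}
\begin{proof}
For $C\coloneqq Q$, Proposition~\ref{prop:convex} gives $L=\spa\{e_i\mid i\in I_0\}$, $s_\Theta=s_0$, and $\bar A\Lambda(\Theta)=\bar AQ$. Hence, Theorem~\ref{thm:estimate} yields the first claim. In the orthodisjunctive case, each regular normal cone to $\Gamma$ is a product of closed convex cones in $\R$, so it contains the sign cone of each of its elements. The same is then true for $N_\Gamma(\bar y)$, which is a union of regular normal cones. Thus, $Q\subset N_\Gamma(\bar y)$ or $Q\subset\widehat N_\Gamma(\bar y)$, respectively, and $\Theta$ is an M- or S-model.
\end{proof}

Condition ODP-subMFC requires the vectors $\sigma_i\nabla F_i(\bar x)$, $i\in I$, to be positively linearly independent for a certain active set $I\supset\supp(\lambda^k)$, see \cite[Remark~4.1, Definition~4.3]{KM}. It therefore implies $I_0=\emptyset$, and \cite[Theorem~4.5]{KM} is contained in this case of Corollary~\ref{cor:ODP}. The following example shows that the extension is strict.

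\begin{example}
Consider \eqref{eq:DP} with $f(x)\coloneqq x_1+x_3$ and
\[
	F(x)\coloneqq(x_2^2,\ x_1+x_1^2,\ x_1,\ x_3),\qquad
	\Gamma\coloneqq\{0\}^2\times\bigl((\R_+\times\{0\})\cup(\{0\}\times\R_+)\bigr)
\]
at the minimizer $\bar x=0$, where $\widehat N_\Gamma(\bar y)=\R^2\times\R_-^2$. The sequence
\[
	x^k\coloneqq(k^{-1},k^{-3},0),\qquad
	\lambda^k\coloneqq(1,k^2,-(k+1)^2,-1),\qquad\delta^k\coloneqq F(x^k)
\]
has the residual $(0,2k^{-3},0)$ in \eqref{eq:approx} and is strictly approximately S-stationary. We find $I_0=\{1,2,3\}$, $r=1$, and $s_0(x^k)=2k^{-3}$. Thus, \eqref{eq:signtest} holds, and $\bar x$ is S-stationary.

The multipliers are unbounded, and so is $(A(x^k)-\bar A)\lambda^k=(2k,2k^{-3},0)$. The gradients indexed by $I_0$ have rank $2$ at $x^k$ and rank $1$ at $\bar x$. No sequence satisfies ODP-subMFC, because the first constraint is always active and $\nabla F_1(\bar x)=0$. Finally, AM- and AS-regularity from \cite{KM} would force all limits of $A(x)\lambda$, where $x\to\bar x$ and $\lambda\in\widehat N_\Gamma(\bar y)$, into the range of $\bar A$. Both fail, since $A(x^k)(k^3e_1/2)=e_2\notin\bar A\R^4$.
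\end{example}

\subsection{Requiring the condition for all sequences}

The sequence produced by an algorithm is not known in advance. We therefore determine when every sequence satisfies subSVC for its own type.

\begin{definition}
The \emph{constant rank condition on degenerate cones (CRDC)} holds at $\bar x$ if, for each $K\in\DD(\bar T)$, the dimension of $A(x)L_K$ is constant for $x$ near $\bar x$.
\end{definition}

Equivalently, $s_{\bar T}$ or $\varrho_{\bar T}$ vanishes near $\bar x$. This is the case under GMFCQ and for affine $F$. It is also the case for $F(x)=(x^2/2,-x)$ and $\Gamma=\{0\}^2$, where no sequence satisfies ODP-subMFC by \cite[Example~4.8]{KM}.

For $z\in\R^n$ and $y\in\Gamma$, consider the system $F(x)-F(z)+y\in\Gamma$, which is solved by $z$, and let $X(z,y)$ be its solution set. Every solution of every right-hand side perturbation of the constraints arises in this way. The error bound modulus $\kappa(z,y)\in[0,\infty]$ is the infimum of all $c>0$ such that
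\[
	\dist(x,X(z,y))\leq c\dist(F(x)-F(z)+y,\Gamma)\qquad\text{for all $x$ near $z$.}
\]
We need the following standard multiplier bound, cf.\ \cite{GM}, and include its short proof.

\begin{lemma}\label{lem:multiplier}
If $c>\kappa(z,y)$ and $\lambda\in\widehat N_\Gamma(y)$, there is $\mu\in N_\Gamma(y)$ with $A(z)\mu=A(z)\lambda$ and $\norm\mu\leq c\norm{A(z)\lambda}$.
\end{lemma}
\begin{proof}
We may assume that $v\coloneqq A(z)\lambda\neq0$. This vector is a regular normal to $X(z,y)$ at $z$. By \cite[Theorem~6.11]{RW}, $z$ maximizes a smooth function $\varphi$ with $\nabla\varphi(z)=v$ over $X(z,y)$. Comparing $x$ with its projection onto $X(z,y)$, we see that $z$ locally minimizes
\[
	x\mapsto c\norm v\dist(F(x)-F(z)+y,\Gamma)-\varphi(x).
\]
The limiting subdifferential of $\dist(\cdot,\Gamma)$ at $y$ consists of the vectors in $N_\Gamma(y)$ of norm at most $1$, see \cite[Example~8.53]{RW}. The chain rule \cite[Theorem~10.6]{RW} gives the claim.
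\end{proof}

Below, upper limits include the reference point itself. We use $\min\emptyset\coloneqq\infty$ and $1/\infty\coloneqq0$.

\begin{theorem}\label{thm:uniform}
The following statements are equivalent.
\begin{enumerate}
	\item CRDC holds at $\bar x$.
	\item For every objective function and every $S$, each approximately M-stationary sequence of type $S$ satisfies subSVC for $S$.
	\item For every objective function which admits an approximately M-stationary sequence of type $S$, $\bar x$ is M-stationary with a multiplier in $\Lambda(S)$.
	\item There is $c>0$ such that, for all $x$ near $\bar x$, $y\in\Gamma$ near $\bar y$, and $\lambda\in N_\Gamma(y)$, some $\mu\in N_\Gamma(y)$ satisfies $A(x)\mu=A(x)\lambda$ and $\norm\mu\leq c\norm{A(x)\lambda}$.
	\item The number $\bar\kappa\coloneqq\limsup_{z\to\bar x,\ \Gamma\ni y\to\bar y}\kappa(z,y)$ is finite.
\end{enumerate}
If they hold, then $\bar\kappa=1/\alpha$, where
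\begin{equation}\label{eq:alpha}
	\alpha\coloneqq\min\{\norm{\bar A\eta}\mid K\in\KK(\bar T),\ \eta\in K,\ \norm\eta=1,\ \eta\perp L_K\cap Z\}>0.
\end{equation}
\end{theorem}
\begin{proof}
$[(a)\Longrightarrow(b)\Longrightarrow(c)]$: Use $s_S\leq s_{\bar T}$ and Theorem~\ref{thm:estimate}.

$[(c)\Longrightarrow(a)]$: If CRDC fails, there is $x^k\to\bar x$ with $\varrho_{\bar T}(x^k)>0$. Theorem~\ref{thm:exact} with $M_k\coloneqq1/\varrho_{\bar T}(x^k)$ and \eqref{eq:delta} provide an objective function and a sequence violating (c).

$[(a)\Longrightarrow(d)]$: For $y$ near $\bar y$, we have $N_\Gamma(y)=\Lambda(S)$ for one of the finitely many $S\in\TT(\bar T)$. Apply Lemma~\ref{lem:reduction} to each of them, noting that $\varrho_S=0$ near $\bar x$.

$[(d)\text{ or }(e)\Longrightarrow(a)]$: Let $K=S^\circ\in\DD(\bar T)$, where $S\in\TT(\bar T)$ and $\Lambda(S)\subset L_K$. By \eqref{eq:local}, there are points $y\in\Gamma$ arbitrarily close to $\bar y$ with $\widehat N_\Gamma(y)=K$ and $N_\Gamma(y)\subset L_K$. Fix $\eta\in K\cap Z$. For $x$ near $\bar x$, (d) or Lemma~\ref{lem:multiplier} yields $\mu(x)\in L_K$ with
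\[
	\eta-\mu(x)\in L_K\cap\ker A(x),\qquad\norm{\mu(x)}\leq c\norm{A(x)\eta},
\]
where $c$ does not depend on $x$. Hence, $\mu(x)\to0$ as $x\to\bar x$. Applying this to a basis of $L_K\cap Z$ contained in $K$, we get $\dim(L_K\cap\ker A(x))\geq\dim(L_K\cap Z)$ near $\bar x$. This means $s_K(x)=0$.

$[(a)\Longrightarrow(e)]$: Positivity of $\alpha$ follows from compactness. We prove $\bar\kappa=1/\alpha$ in three steps.

\emph{Step 1: lower bound.} Let $(K,\eta)$ be as in \eqref{eq:alpha}. As before, there are points $y\in\Gamma$ arbitrarily close to $\bar y$ with $\widehat N_\Gamma(y)=K$ and $N_\Gamma(y)\subset L_K$. For $c>\kappa(\bar x,y)$, Lemma~\ref{lem:multiplier} gives $\mu\in\eta+(L_K\cap Z)$ with $\norm\mu\leq c\norm{\bar A\eta}$. Orthogonality yields $\norm\mu\geq1$. Hence, $\bar\kappa\geq1/\alpha$.

\emph{Step 2: relaxing the orthogonality in \eqref{eq:alpha}.} For $K\in\KK(\bar T)$, let $W_K\subset L_K\cap Z$ be the sum of the spaces $L_{K'}\cap Z$ over all $K'\in\DD(\bar T)$ with $L_{K'}\subset L_K$. Set
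\[
	\mathcal M\coloneqq\{(K,\eta)\mid K\in\KK(\bar T),\ \eta\in K,\ \norm\eta=1,\ \eta\perp W_K\}.
\]
We claim that $\norm{\bar A\eta}\geq\alpha$ on $\mathcal M$. If $\mathcal M\neq\emptyset$, let $(K,\eta)$ minimize $\norm{\bar A\eta}$ over $\mathcal M$, with value $\beta$. Since $L_{K'}\subset L_K$ implies $W_{K'}\subset W_K$, Lemma~\ref{lem:cover}\,(b) allows us to assume $\eta\in\ri K$. The self-adjoint operator $B\coloneqq P_K\bar A^\top\bar A|_{L_K}$ vanishes on $W_K$, so it leaves $L_K\cap W_K^\perp$ invariant. On this subspace, $\eta$ is a local minimizer of the Rayleigh quotient of $B$. Thus, $B\eta=\beta^2\eta$. If $\beta=0$, then $K$ is degenerate and $\eta\in W_K$, contradicting $\eta\perp W_K$. Hence, $\beta>0$ and $\eta\perp\ker B=L_K\cap Z$, which gives $\beta\geq\alpha$.

\emph{Step 3: upper bound.} Let $0<c<\bar\kappa$. Pick $z^k\to\bar x$ and $\Gamma\ni\tilde y^k\to\bar y$ with $\kappa(z^k,\tilde y^k)>c$, and write
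\[
	\Phi_k(x)\coloneqq F(x)-F(z^k)+\tilde y^k,\qquad
	\phi_k(x)\coloneqq\dist(\Phi_k(x),\Gamma),\qquad X_k\coloneqq X(z^k,\tilde y^k).
\]
There are points $u^k$ arbitrarily close to $z^k$ with $\dist(u^k,X_k)>c\phi_k(u^k)$. Ekeland's principle gives a point $x^k$ which minimizes $\phi_k+c^{-1}\norm{\cdot-x^k}$ and satisfies $\norm{x^k-u^k}\leq c\phi_k(u^k)$. Then $t_k\coloneqq\phi_k(x^k)>0$ and $\norm{x^k-z^k}\leq2\norm{u^k-z^k}$. Let $y^k$ be a projection of $\Phi_k(x^k)$ onto $\Gamma$. As $x^k$ also minimizes $\norm{\Phi_k(\cdot)-y^k}+c^{-1}\norm{\cdot-x^k}$, the unit vector $\eta^k\coloneqq(\Phi_k(x^k)-y^k)/t_k$ satisfies
\[
	\eta^k\in\widehat N_\Gamma(y^k),\qquad\norm{A(x^k)\eta^k}\leq1/c.
\]
Note that $\norm{y^k-\tilde y^k}\leq2\norm{F(x^k)-F(z^k)}$. Choosing $u^k$ close enough to $z^k$, we can ensure $x^k\to\bar x$, $y^k\to\bar y$, and, by \eqref{eq:orth}, $N_\Gamma(y^k)\perp y^k-\tilde y^k$. Apply Lemma~\ref{lem:cover}\,(a) to $T_\Gamma(y^k)\in\TT(\bar T)$. Along a subsequence, we get $\eta^k\in K\subset N_\Gamma(y^k)$ for a fixed $K\in\KK(\bar T)$, and $\eta^k\to\eta\in K$ with $\norm\eta=1$ and $\norm{\bar A\eta}\leq1/c$.

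Let $K'\in\DD(\bar T)$ satisfy $L_{K'}\subset L_K$, and set $H\coloneqq P_{K'}F$. From $L_K\perp y^k-\tilde y^k$, we obtain
\[
	H(x^k)-H(z^k)=t_kP_{K'}\eta^k.
\]
By CRDC, $H'$ has constant rank near $\bar x$. The constant rank theorem provides a continuously differentiable mapping $\psi$, defined near $H(\bar x)$, such that $\psi\circ H=0$ near $\bar x$ and $\ker\psi'(H(\bar x))=H'(\bar x)\R^n$. Strict differentiability of $\psi$ gives
\[
	0=\psi(H(x^k))-\psi(H(z^k))=t_k\psi'(H(\bar x))P_{K'}\eta^k+o(t_k).
\]
Thus, $P_{K'}\eta=P_{K'}F'(\bar x)d$ for some $d$, and $\langle\xi,\eta\rangle=\langle\bar A\xi,d\rangle=0$ for all $\xi\in L_{K'}\cap Z$. We have shown $(K,\eta)\in\mathcal M$, so Step~2 yields $\alpha\leq1/c$. As $c<\bar\kappa$ was arbitrary, $\bar\kappa\leq1/\alpha$ follows.
\end{proof}

Formula \eqref{eq:alpha} is a nonlinear and disjunctive analogue of known expressions for Hoffman constants, see \cite{PVZ}.

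Let us identify CRDC for the constraints $g(x)\leq0$, $h(x)=0$, i.e., for $F=(g,h)$ and $\Gamma=\R^m_-\times\{0\}^p$. Let $I^g$ be the set of inequalities active at $\bar x$, and let $J\subset[p]$ index a basis of the span of the $\nabla h_i(\bar x)$. According to \cite{AHSSa}, RCPLD makes two demands. First, $h'$ has constant rank near $\bar x$. Second, for each $I\subset I^g$, the family $\{\nabla g_i\}_{i\in I}\cup\{\nabla h_i\}_{i\in J}$ is linearly dependent near $\bar x$ whenever it has a nontrivial vanishing combination at $\bar x$ with nonnegative coefficients on $I$.

\begin{proposition}\label{prop:NLP}
For $\Gamma=\R^m_-\times\{0\}^p$, CRDC is equivalent to RCPLD. Hence, RCPLD is necessary and sufficient for each statement in Theorem~\ref{thm:uniform}.
\end{proposition}
\begin{proof}
The principal cones are $K_I\coloneqq\{u\in\R^m_+\mid\supp(u)\subset I\}\times\R^p$ for $I\subset I^g$.

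$[\Longrightarrow]$: Either $h'(\bar x)$ has full row rank, or $K_\emptyset$ is degenerate. In both cases, $h'$ has locally constant rank. Given a vanishing combination as above, let $I'\subset I$ index its positive inequality coefficients. Then $K_{I'}$ is degenerate with $r_{K_{I'}}<|I'|+|J|$, and CRDC gives linear dependence nearby.

$[\Longleftarrow]$: We verify Theorem~\ref{thm:uniform}\,(d) by the argument of \cite{AHSSa}. For $x$ near $\bar x$, $J$ still indexes a basis of the span of the $\nabla h_i(x)$. Carath\'eodory's reduction gives $A(x)\lambda=A(x)\mu$ with $\mu\in N_\Gamma(y)$ supported on $J$ and some $I\subset I^g$ such that the associated gradients are linearly independent at $x$. By RCPLD, they have no nontrivial vanishing combination at $\bar x$ with nonnegative coefficients on $I$. Compactness yields $\norm\mu\leq c\norm{A(x)\mu}$ for $x$ near $\bar x$, with one $c$ for the finitely many sets $I$.
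\end{proof}

\section{Consequences for complementarity-constrained optimization}\label{sec:MPCC}

Consider the constraints
\[
	g(x)\leq0,\qquad h(x)=0,\qquad 0\leq G(x)\perp H(x)\geq0
\]
with continuously differentiable data and $G,H\colon\R^n\to\R^q$. Up to a reordering of components, they correspond to $F=(g,h,-G,-H)$ and $\Gamma=\R^m_-\times\{0\}^p\times C^q$, where $C\coloneqq\{(a,b)\in\R^2_-\mid ab=0\}$. Let $I^g$, $I^G$, and $I^H$ index the components of $g$, $G$, and $H$ which vanish at $\bar x$.

Let $\Lambda_{\rm W}$ be the set of all $\lambda=(\lambda_g,\lambda_h,\lambda_G,\lambda_H)$ such that $\lambda_g\geq0$ and $\lambda_g$, $\lambda_G$, $\lambda_H$ are supported on $I^g$, $I^G$, $I^H$. Its subsets $\Lambda_{\rm C}$, $\Lambda_{\rm M}$, and $\Lambda_{\rm S}$ are obtained by demanding that, for each $i\in I^G\cap I^H$, the pair $(a,b)=((\lambda_G)_i,(\lambda_H)_i)$ satisfies
\[
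	\text{C: } ab\geq0,\qquad
	\text{M: } ab=0\text{ or }a,b>0,\qquad
	\text{S: } a,b\geq0.
\]
Weak, Clarke-, M-, and S-stationarity mean $-\nabla f(\bar x)\in\bar A\Lambda_{\rm X}$ for ${\rm X}={\rm W},{\rm C},{\rm M},{\rm S}$, respectively. The corresponding approximately stationary sequences from \cite[Definition~5.2]{KM} satisfy \eqref{eq:approx} and $\lambda^k\in\Lambda_{\rm X}$ for large $k$.

\begin{corollary}\label{cor:MPCC}
Let ${\rm X}\in\{{\rm W},{\rm C},{\rm M},{\rm S}\}$, and let $\{(x^k,\lambda^k)\}_{k=1}^\infty$ satisfy \eqref{eq:approx} with multipliers $\lambda^k\in\Lambda_{\rm X}$ of constant signs. If \eqref{eq:signtest} holds, then $\bar x$ is ${\rm X}$-stationary.
\end{corollary}
\begin{proof}
Each $\Lambda_{\rm X}$ contains the sign cones of its elements, so Corollary~\ref{cor:ODP} applies.
\end{proof}

Condition MPCC-subMFC from \cite[Definition~5.10]{KM} implies $I_0=\emptyset$. Thus, Corollary~\ref{cor:MPCC} extends all four assertions of \cite[Theorem~5.11]{KM}.

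We finally spell out CRDC. The regular normal cones to $C$ are $\R^2_+$, $\R\times\{0\}$, and $\{0\}\times\R$, and all three are principal. By the product rule for normal cones, $\KK(\bar T)$ is indexed by the triples $I_1\subset I^g$, $I_2\subset I^G$, $I_3\subset I^H$ with $I_2\cup I_3=[q]$. A triple is degenerate if the family
\begin{equation}\label{eq:family}
	\{\nabla g_i\}_{i\in I_1}\cup\{\nabla h_i\}_{i\in[p]}\cup\{-\nabla G_i\}_{i\in I_2}\cup\{-\nabla H_i\}_{i\in I_3}
\end{equation}
has a nontrivial vanishing combination at $\bar x$ in which the coefficients for $I_1$ and both coefficients for each $i\in I_2\cap I_3$ are positive. CRDC asks for locally constant rank of \eqref{eq:family} for these triples only. Each family contains a member of every complementarity pair. For this reason, CRDC can hold when the known disjunctive versions of RCPLD fail.

\begin{example}
At $\bar x=0\in\R^3$, consider the constraints
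\[
	x_3^2\leq0,\qquad0\leq x_3\perp x_3\geq0,\qquad0\leq x_1\perp x_1-x_2^2\geq0.
\]
Both gradients of the second pair equal $e_1$ at $\bar x$, and all other gradients are multiples of $e_3$. Hence, a degenerate triple uses exactly one member of the second pair. It also uses at least one member of the first pair, so \eqref{eq:family} has rank $2$ everywhere, and CRDC holds.

The gradient of $x_3^2$ vanishes at $\bar x$ but not at all nearby points, so GMFCQ and RCPLD from \cite[Definition~3.1]{XY} fail. Piecewise RCPLD from \cite{XY} fails on the branch $x_1=0$, $x_1-x_2^2\geq0$. Nevertheless, by Theorem~\ref{thm:uniform}, every approximately M-stationary sequence, for any objective function, has a subsequence satisfying subSVC for its type.
\end{example}

\section{Final remarks}\label{sec:final}

The loss of stationarity along an approximately stationary sequence is bounded by the product of the multiplier norm and the rank defect, and this product describes the worst case exactly. Positive linear independence, bounded multipliers, and constant rank are three ways of making it vanish in the limit.

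The necessity statements in Theorems~\ref{thm:exact} and~\ref{thm:uniform} concern multipliers in the normal cone selected by the sequence. A given sequence may violate subSVC although $\bar x$ is M-stationary. Likewise, CRDC is stronger than AM-regularity, which only asks for a multiplier in $N_\Gamma(\bar y)$. The number of principal cones may be exponential in $\ell$, whereas the test \eqref{eq:signtest} involves a single family of gradients. Polyhedrality is essential for Lemma~\ref{lem:cover}, and we do not know an analogue of Theorem~\ref{thm:exact} for second-order or semidefinite cones.

\end{document}
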